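\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb E}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cS}{\mathcal S}
\newcommand{\br}{\langle}
\newcommand{\kt}{\rangle}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\pf}{\smallskip\noindent{\it Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}

\title{Extreme statistics of the eigenstates of a fixed Anosov map\\ with many degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The largest and smallest intensities of a complex random state follow the Gumbel and Weibull laws, and quantum chaotic eigenstates are conjectured to do the same. We prove this for a class of nonlinear, uniformly hyperbolic maps that do not depend on Planck's constant. For any $r\ge2$ and $d\ge C_0r^3$, a product of $d$ cat maps receives a random $C^r$ Hamiltonian perturbation of a specific lacunary form, drawn once and for all. For almost every small perturbation of this form, the joint histogram of the extreme intensities of the eigenstates converges to independent Gumbel and Weibull laws in the semiclassical limit. No parameter is averaged and no subsequence is taken. The main step rules out quantum revivals up to a large power of the inverse Planck constant. Finite smoothness and large $d$ are both essential to the proof.
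\end{abstract}
\maketitle

Extreme value theory describes the largest and smallest terms of a long random sequence. Lakshminarayan, Tomsovic, Bohigas and Majumdar \cite{LTBM} applied it to the intensities $|\psi(q)|^2$ of a quantum state. For a uniformly distributed unit vector in $\mathbb C^N$ they found the exact distributions of the largest and smallest intensity, with the limits
\begin{equation}\label{laws}
\mathbb P(NI^{\max}-\ln N\le x)\to\exp(-e^{-x}),\qquad \mathbb P(N^2I^{\min}>y)\to e^{-y}.
\end{equation}
They also found numerically that their distributions describe the eigenstates of a quantized chaotic map; see \cite{ABST} for an earlier study of maxima. This is a demanding form of the random state conjecture \cite{Berry77,BGS}. Each limit in (\ref{laws}) is decided by one component out of $N$, so neither follows from equidistribution or from a Gaussian value distribution.

For random matrices much is now known. Eigenvector components of Wigner and deformed Wigner matrices are asymptotically Gaussian \cite{BY,Benigni}. For Wigner matrices the largest component has the expected size \cite{BL} and Gumbel fluctuations \cite{BBS,Osman}, and a Gumbel law is also known in the Rosenzweig--Porter model \cite{FSS}. These models have no classical limit. For a given chaotic system, semiclassical methods generally stop at logarithmic times, and improve the general bound on the maximum only by a logarithm \cite{Berard}. Linear cat maps can be analysed further but are atypical, having bounded eigenstates for some $N$ \cite{KR} and spiked ones for others \cite{Koirala}. The closest results use perturbations that are invisible in the classical limit. Chatterjee and Galkowski \cite{CG} obtained quantum unique ergodicity from operator perturbations. Using $\hbar$-dependent noise, Ingremeau and Vogel obtained Gaussian limits for propagated states \cite{IV1} and a power improvement for eigenfunction maxima \cite{IV2}.

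Here both laws in (\ref{laws}) are proved for the eigenstates of a single $\hbar$-independent Anosov map. The map has any prescribed finite smoothness, provided it has enough degrees of freedom, and is typical for a particular random construction. We first give a criterion for (\ref{laws}), then define the map, and then verify the criterion.

The criterion concerns sums of independent phases $\omega_j$, uniform on the unit circle.

\stm{Lemma 1} {\it Let $Z_{kq}=\sum_j\alpha^{kq}_j\omega_j$, where $k$ and $q$ each take $N$ values. Suppose that, uniformly in the indices,
\begin{equation}\label{crit}
|\alpha_j^{kq}|^2\le N^{-0.9},\qquad \E Z_{kq}\overline{Z_{lq'}}=\delta_{kl}\delta_{qq'}+O(\vartheta),\qquad N^{-0.1}\le\vartheta\le(\ln N)^{-3}.
\end{equation}
Put $\vartheta'=\vartheta\ln^2N$. For fixed $m$, any $m$ distinct $Z_{kq}$ have joint density $\pi^{-m}e^{-|z|^2}(1+O(\vartheta'))$ on $\max_i|z_i|\le\ln N$.}

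\pf We use Cram\'er's tilting. Write the variables as $S=\sum_j\alpha_j\omega_j\in\mathbb C^m$, with covariance $\mathsf C=\sum_j\alpha_j\alpha_j^*=1+O(\vartheta)$. The density at $z$ is
\[
e^{-2|z|^2}(2\pi)^{-2m}\int_{\mathbb C^m}e^{-i{\rm Re}\,\zeta^*z}\,\phi(\zeta)\,d\zeta,\qquad
\phi(\zeta)=\E\, e^{2{\rm Re}\,z^*S+i{\rm Re}\,\zeta^*S}.
\]
For small $ab$ we have $\E e^{a\omega+b\bar\omega}=\sum_n(ab)^n/n!^2=e^{ab+O(|ab|^2)}$. Hence, for $|\zeta|\le N^{0.1}$,
\[
\phi(\zeta)=\exp\big(z^*\mathsf Cz-\tfrac14\zeta^*\mathsf C\zeta+i{\rm Re}\,\zeta^*\mathsf Cz+O(N^{-1/2})\big).
\]
This region gives the stated density.

Under the weight $e^{2{\rm Re}\,z^*S}$ the phases stay independent, with smooth and nearly uniform densities. Their characteristic functions are bounded by $(1+|v|^2)^{-c}$: use the variance for small $v$, compactness for intermediate $v$, and stationary phase for large $v$. The numbers $|\zeta^*\alpha_j|^2$ are at most $mN^{-0.9}|\zeta|^2$ and sum to at least $|\zeta|^2/2$. Concavity of the logarithm gives $|\phi(\zeta)|\le\phi(0)(1+N^{-0.9}|\zeta|^2)^{-cN^{0.9}}$. So the region $|\zeta|>N^{0.1}$ makes a relative contribution smaller than any power of $1/N$. \done

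Let $\mathcal X_+\subset\mathbb R$ be a Borel set bounded below, and $\mathcal X_-\subset[0,\infty)$ a bounded Borel set. Define
\begin{equation}\label{count}
\mathcal N_k=\#\{q:\ |Z_{kq}|^2-\ln N\in\mathcal X_+\ \text{ or }\ N|Z_{kq}|^2\in\mathcal X_-\},\qquad
\Lambda=\int_{\mathcal X_+}e^{-x}dx+|\mathcal X_-|.
\end{equation}
Hoeffding's inequality gives $\mathbb P(|Z_{kq}|>\ln N)\le Ce^{-c\ln^2N}$. By Lemma 1, the falling factorial $(\mathcal N_k)_m$ therefore has mean $\Lambda^m+O(\vartheta')$ and bounded variance. For $k\ne l$, the product $(\mathcal N_k)_m(\mathcal N_l)_m$ has mean $\Lambda^{2m}+O(\vartheta')$. Thus
\begin{equation}\label{var}
\E\Big|\frac1N\sum_k(\mathcal N_k)_m-\Lambda^m\Big|^2=O(\vartheta').
\end{equation}

We now define the dynamical system. Its phase space is $\mathbb T^{2d}\ni x=(q,p)$, with distances measured in the maximum norm. Planck's constant is $2\pi\hbar=1/L$ for an integer $L$. The Hilbert space has dimension $N=L^d$ and position basis $|q\kt$, $q\in(L^{-1}\mathbb Z/\mathbb Z)^d$. We write $\tr=N^{-1}\Tr$. Weyl quantization \cite{HB,BDB} sends $e_k(x)=e^{2\pi ik\cdot x}$ to $\Op(e_k)=T_k$, where
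\[
(T_k\psi)(q)=e^{2\pi ik_q\cdot q+\pi ik_q\cdot k_p/L}\,\psi(q+k_p/L).
\]
Put $Jk=(k_p,-k_q)$. The unperturbed map and its propagator are
\[
A(q,p)=(4q+p,-q),\qquad \br q'|U_A|q\kt=N^{-1/2}e^{2\pi iL(2q\cdot q-q\cdot q')}.
\]
The expanding eigenvalue of $A$ is $\lambda=2+\sqrt3$. Let $H$ be a smooth Hamiltonian on $\mathbb T^{2d}$, with time-one map $\varphi_H$ and propagator $W_H=e^{-2\pi iL\Op(H)}$.

Fix a real $w\in C_c^\infty(-\frac12,\frac12)$ with $\int w^2=1$, and put $w(x)=\prod_iw(x_i)$ in several variables. For an integer $K\ge2$, convolving white noise on $\mathbb T^n$ with $K^{n/2}w(Kx)$ gives a smooth Gaussian field of unit variance. Its covariance $\gamma_K=\sum_k\mu_ke_k$ satisfies
\begin{equation}\label{cov}
\mu_k\ge0,\qquad \sum_k\mu_k|k|^m\le C_mK^m,\qquad \gamma_K(x)=0\ \text{ if }|x|\ge1/K,\qquad 1-\gamma_K(x)\ge cK^2|x|^2\ \text{ if }|x|\le1/K.
\end{equation}
Given an integer $r\ge2$, set
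\[
s=r+2,\qquad g=40s,\qquad K_j=2^{2^j}.
\]
For each $j\ge j_0$ take two centred Gaussian fields, all of them independent. The first is a potential $V_j(q)$ with covariance $K_j^{-2g}\gamma_{K_j}(q-q')$. It defines the kick $\kappa_j(q,p)=(q,p-\nabla V_j(q))$. The second is a Hamiltonian $h_j(x,t)$, $0\le t\le1$, with covariance $K_j^{-2s}\gamma_{K_j}(x-x')\min(t,t')$. It defines a smooth symplectic map $\varphi_j$ and a unitary $W_j$, the time-one solutions of the Stratonovich equations
\[
dx=J\nabla h_j(x,\circ dt),\qquad dW=-2\pi iL\,\Op(h_j(\circ dt))\,W.
\]
Running these in succession within one period gives the classical map and its Floquet operator,
\begin{equation}\label{map}
\Phi=(\cdots\varphi_{j_0+1}\varphi_{j_0})\,\varphi_H\,A\prod_j\kappa_j,\qquad
U=(\cdots W_{j_0+1}W_{j_0})\,W_H\,U_A\prod_je^{-2\pi iLV_j}.
\end{equation}
The same realization of the fields is used in every period and for every $L$.

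Let $\mathcal E$ be the event that $\varphi_j$ and $\kappa_j$ are within $K_j^{-1/2}$ of the identity in $C^r$ for all $j\ge j_0$. In the variable $K_jx$, the vector field generating $\varphi_j$ is $K_j^{2-s}$ times a field with uniformly smooth covariance. The moment bounds for stochastic flows \cite[Chap.~4]{Kunita} then bound every $L^m(\mathbb P)$ norm of $\partial^\alpha(\varphi_j-{\rm id})(x)$ by $C_{m,\alpha}K_j^{1-s+|\alpha|}$. The kicks are smaller still. By Sobolev's inequality on cubes of side $1/K_j$, the $j$th requirement fails with probability $O(K_j^{-\infty})$. So $\mathbb P(\mathcal E)\to1$ as $j_0\to\infty$. On $\mathcal E$ the composition defining $\Phi$ converges in $C^r$, and it approaches $\varphi_HA$ as $j_0\to\infty$.

\stm{Theorem} {\it There is an absolute constant $C_0$ with the following property. Let $r\ge2$ and $d\ge C_0r^3$. There is $\varepsilon=\varepsilon(r,d)>0$ such that, if $\|\varphi_H-{\rm id}\|_{C^1}\le\varepsilon$ and $\sum_{j\ge j_0}K_j^{-1/2}\le\varepsilon$, then for almost every realization in $\mathcal E$:

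(i) $\Phi$ is a symplectic $C^r$ Anosov diffeomorphism, and $U$ has simple spectrum for every $L$.

(ii) Let $I_k^{\max}$ and $I_k^{\min}$ be the extreme position intensities of the normalized eigenstates $\psi_1,\dots,\psi_N$ of $U$. As $L\to\infty$ through all integers, for all real $x$ and $y\ge0$,
\begin{equation}\label{main}
\frac1N\#\big\{k:\ NI_k^{\max}-\ln N\le x,\ \ N^2I_k^{\min}>y\big\}\longrightarrow\exp(-e^{-x}-y).
\end{equation}

(iii) For all large $L$, the extremes of the whole eigenbasis satisfy
\[
\big|N\max_kI_k^{\max}-2\ln N\big|\le2\ln L,\qquad L^{-2}\le N^3\min_kI_k^{\min}\le L^2 .
\]
Moreover, for any fixed $\mathcal X_\pm$, the histogram of the counts (\ref{count}) with $Z_{kq}=\sqrt N\psi_k(q)$ converges almost surely on $\mathcal E$ to the Poisson law of mean $\Lambda$.}
\medskip

In particular, Anosov maps with these properties approximate in $C^r$ every smooth map $\varphi_HA$ with $\varphi_H$ sufficiently $C^1$-close to the identity. The Anosov property in (i) holds because it is open in the $C^1$ topology.

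The mechanism has two parts. Under Weyl quantization, the scales $K_j\ge L$ together act as a very short Brownian motion on $U(N)$. This mixes eigenstates only within a quasi-energy window whose width is a large power of $\hbar$. It produces (\ref{laws}) if the rest of the dynamics already has a flat local density of states at that resolution, at every position. Flatness is a statement about times far beyond the Ehrenfest time, and we derive it from hyperbolicity.

We call a quantity {\it negligible} if it is $O(L^{-\infty})$. A statement holds {\it with overwhelming probability} (w.o.p.) if it fails on a part of $\mathcal E$ of negligible probability. We never condition on $\mathcal E$ as a whole; we only use its bounds for factors that have been fixed. Constants may depend on $r$, $d$ and $H$, but those multiplying $\varepsilon$ depend only on $d$.

In the time variable $u=t_jt$, where $t_j=(2\pi LK_j^{-s})^2$, the It\^o equation for $W_j$ is
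\begin{equation}\label{ito}
dW=(i\,dX-\tfrac12du)W,\qquad dX\,M\,dX=\cS[M]\,du .
\end{equation}
Here $X$ is a Hermitian matrix Brownian motion. Since $T_kT_mT_k^*=e^{2\pi im\cdot Jk/L}T_m$, and the $T_m$ with $m$ modulo $L$ form an orthonormal basis of matrices,
\begin{equation}\label{S}
\cS[M]=\sum_k\mu_kT_kMT_k^*=\sum_{m\bmod L}\gamma_{K_j}(Jm/L)\,\tr(T_m^*M)\,T_m .
\end{equation}
If $K_j\ge L$, only $m=0$ survives and $\cS[M]=\tr M$. Then (\ref{ito}) is standard Brownian motion on $U(N)$. Some $K_j$ lies in $[L,L^2)$, so for large $L$ these scales together give such a motion for a time $\tau$ with
\begin{equation}\label{tau}
L^{2-4s}\le\tau\le CL^{2-2s}.
\end{equation}
For every $L$ the total time is positive and finite. Hence the product defining $U$ converges, its law has a density, and its spectrum is almost surely simple.

The coarser scales move wave packets classically. Let $|x\kt$, $x\in(L^{-1}\mathbb Z/\mathbb Z)^{2d}$, be the phase space translates of the normalized periodic Gaussian of width $\sqrt\hbar$. Since $N^{-1}\sum_x|x\kt\br x|=1$, the Hilbert space embeds isometrically in $\ell^2$ of this lattice. We say that an operator $M$ {\it follows $\varphi$ within $\rho$} if $\br y|M|x\kt$ is negligible whenever $|y-\varphi(x)|>\rho$. Deleting these entries changes the embedded operator negligibly in norm. So a product of polynomially many such contractions is, up to a negligible error, supported on the corresponding chains of lattice points.

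By Egorov's theorem, $U_A$ and $W_H$ follow $A$ and $\varphi_H$ within $L^{-1/4}$. A smooth position cutoff varying on a scale at least $L^{-1/3}$ follows the identity within $L^{-1/4}$, and its entries farther than this from its support are negligible.

\stm{Lemma 2} {\it The following hold w.o.p. If $K_j\le L^{1/3}$, then $W_j$ and $e^{-2\pi iLV_j}$ follow $\varphi_j$ and $\kappa_j$ within $L^{-1/4}$. If $L^{1/3}<K_j\le L^{1-2b}$, with $0<b\le1/4$ fixed, then $W_j$ follows the identity within $L^{-b}$.}

\pf In the second case $t_j\le1$, and $\E W_j|x\kt\br x|W_j^*=e^{t_j(\cS-1)}[|x\kt\br x|]$ is a mixture of translates $|x+v\kt\br x+v|$. The shift $v$ is compound Poisson, with $\E|v|^m\le C_m(K_j/L)^m$ by (\ref{cov}). Markov's inequality and a union bound give the claim.

In the first case let $x_t$ and $\psi_t$ be the classical and quantum solutions started at $x$ and $|x\kt$. Put $\partial_k=Jk\cdot\nabla$ and $\delta_kF=L[F(\cdot+Jk/2L)-F(\cdot-Jk/2L)]$, so that $L[T_k,\Op F]=\Op(e_k\delta_kF)$. The mode $e_k$ of the Hamiltonian acts on a symbol $F(y-x_t)$, through both $y$ and $x_t$, as $2\pi i[e_k(y)\delta_kF-e_k(x_t)\partial_kF]$. The function $e_k$ is constant in the direction $Jk$. It\^o's formula therefore shows that the drift of $\br\psi_t|\Op F(\cdot-x_t)|\psi_t\kt$ is obtained by replacing $F$ with
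\[
\mathcal LF(v)=2\pi^2K_j^{-2s}\sum_k\mu_k\big[(\delta_k-\partial_k)^2F+4\sin^2(\pi k\cdot v)\,\delta_k\partial_kF\big].
\]
Take $F(v)=(\rho_0^2+\sum_i\sin^2\pi v_i)^m$ with $\rho_0=L^{-1/3}$. Then $|\partial^\alpha F|\le CF(\rho_0+|v|)^{-|\alpha|}$. Let $S(F)$ be the class of symbols $G$ with $|\partial^\alpha G|\le C_\alpha\rho_0^{-|\alpha|}F$. The operator $\delta_k-\partial_k$ is an average of third derivatives with coefficients $O(|k|^3L^{-2})$, and $\sin^2(\pi k\cdot v)\le C|k|^2|v|^2$. So each seminorm of the $k$th bracket in $S(F)$ is $O(|k|^4(1+\rho_0|k|)^C)$. By (\ref{cov}), $\mathcal LF$ is bounded in $S(F)$.

As $\hbar/\rho_0^2\to0$, the Weyl calculus with order function $F$ applies \cite[Chap.~4]{Zworski}, and its norm bounds pass to the torus \cite{BDB}. With $R=\Op(F^{-1/2})$ it gives $R\,\Op(F)R=1+o(1)$ and $R\,\Op(\mathcal LF)R=O(1)$. Hence $\Op(\mathcal LF)\le C\,\Op(F)$, uniformly under translation of the symbols. Gronwall's inequality yields $\E\br\psi_1|\Op F(\cdot-x_1)|\psi_1\kt\le C\rho_0^{2m}$. With $R$ centred at $x_1$,
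\[
|\br y|\psi_1\kt|^2\le\|R|y\kt\|^2\|R^{-1}\psi_1\|^2\le\frac{C}{F(y-x_1)}\br\psi_1|\Op F(\cdot-x_1)|\psi_1\kt .
\]
So $\E[|\br y|\psi_1\kt|^2;\,|y-x_1|>L^{-1/4}]\le CL^{-m/6}$ for every $m$, which suffices. A kick is the special case of a Brownian Hamiltonian depending on $q$ alone. \done

We now sort the factors of $U$. Let $K_*$ be the largest $K_j$ below $L$. Then $K_*\ge L^{1/2}$, and all earlier scales are below $L^{1/2}$. Put $\delta=1/(2000g)$ and distinguish two cases.

{\it Case I:} $K_*\le L^{1-\delta}$. Retain the $W_j$ with $K_j\le K_*$, and put $\rho=L^{-\delta/3}$.

{\it Case II:} $K_*>L^{1-\delta}$. Retain the $W_j$ with $K_j<K_*$, and put $\rho=L^{-1/5}$.

In both cases also retain $W_H$, $U_A$ and the kicks with $K_j\le L^{1/3}$, and call the retained product $U_1$. Let $K$ be the largest $K_j$ with $K_j^{2g}\le1/\rho$. Then
\begin{equation}\label{K}
K^g\le L^{1/10},\qquad K\ge L^{\delta/(12g)}\ \text{ in Case I},\qquad K\ge L^{1/(20g)}\ \text{ in Case II}.
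\end{equation}
Write $U_1=U_0D$, where $D$ is the kick of scale $K$. The phase of $D(q)$ is Gaussian with standard deviation $B=2\pi LK^{-g}\ge L^{1/2}$, so $\E D(q)$ is negligible.

Fix all factors of $U_0$. By Lemma 2 we may assume that $U_0$ follows a map $\Phi_0$ within $\rho$, where $\Phi_0-A$ is periodic and $C\varepsilon$-Lipschitz. Two successive positions of an orbit of $\Phi_0$ determine the momentum, and hence the next position:
\[
q''=f(q,q')=4q'-q+e(q,q'),\qquad e\text{ periodic and $C\varepsilon$-Lipschitz}.
\]

The difficulty at long times is that the same kick $D$ acts in every period. We compare it with a kick drawn afresh at each step. The two agree along paths that never revisit a place, as long as the visited places determine the order of the visits. This is a version of the diagonal approximation \cite{Berry85}. Random phases are also used to separate classical branches, at shorter times, in \cite{IV1}.

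Divide $\mathbb T^d$ into cubic cells of side $\ell=1/K$, identified with their centres. Consider two particles, both starting in $|q_0\kt$, and let $t$ be at most a fixed power of $L$. Steps $1,\dots,t$ apply $DU_0$ to the first particle, and steps $t+1,\dots,2t$ apply it to the second. In the {\it refreshed} dynamics each step uses an independent copy of $D$.

A triple $(i,j,k)$ of steps is {\it consecutive} if all three belong to one particle and $\{i,k\}=\{j-1,j+1\}$. Fix a large constant $C_1$. A word of cells $\mathbf a=a_1\cdots a_n$, $n\le2t$, is {\it admissible} if

(A1) $|a_i-a_j|>5\ell$ for $i\ne j$;

(A2) $|a_{j+1}-f(a_{j-1},a_j)|\le C_1\ell$ whenever $(j-1,j,j+1)$ is consecutive;

(A3) $|a_k-f(a_i,a_j)|>C_1\ell$ whenever $i,j,k$ are distinct and $(i,j,k)$ is not consecutive.

\noindent These are $O(t^3)$ conditions, each involving a set $I$ of at most three steps. Let $0\le\chi_a(q)\le1$ be a rescaled smooth bump, equal to $1$ within $\ell$ of $a$ and to $0$ beyond $2\ell$. Note that $\sum_a\chi_a^2\le C$.

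\stm{Lemma 3} {\it Fix one of these conditions. Let $\psi[a_I]$ be the result of the refreshed dynamics with $\chi_{a_i}$ inserted after each step $i\in I$. Then the sum of $\E\|\psi[a_I]\|^2$ over all choices $a_I$ that violate the condition is at most $CK^{-d/2}$.}

\pf W.o.p.\ all the refreshed kicks obey Lemma 2 and are within $\ell$ of the identity in $C^1$. Thus each term violating (A2) is negligible when $C_1$ is large. It remains to treat (A1) and (A3).

We begin with a classical estimate. Take two orbits of the refreshed classical dynamics, lifted to $\mathbb R^{2d}$, that start at the same position with momenta $p$ and $p'$. Their position differences satisfy $\Delta_0=0$, $|\Delta_1|=(1+O(\varepsilon))|p-p'|$ and, by induction,
\begin{equation}\label{rec}
|\Delta_{n+1}-4\Delta_n+\Delta_{n-1}|\le C\varepsilon|\Delta_n|,\qquad 3|\Delta_n|\le|\Delta_{n+1}|\le5|\Delta_n|\qquad(n\ge1).
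\end{equation}
Since $\Delta_{n+1}-\lambda\Delta_n=\lambda^{-1}(\Delta_n-\lambda\Delta_{n-1})+O(\varepsilon|\Delta_n|)$, we get $|\Delta_{n+1}-\lambda\Delta_n|\le C(\varepsilon+3^{-n})|\Delta_n|$. Put $\sigma=K^{1-g}$ and $\theta=K^{1/8}$, and choose $m$ with $\lambda^m\asymp1/\sigma$. For $\varepsilon$ small enough,
\begin{equation}\label{pinch}
c\,\theta^{-1}\lambda^n|p-p'|\le|\Delta_n|\le C\theta\lambda^n|p-p'|,\qquad1\le n\le m.
\end{equation}

Next select a particle. If $I$ involves only one particle, select it. Otherwise select a particle that carries exactly one step of $I$. The {\it window} consists of its last $m$ steps up to and including its last step in $I$, or of all its steps up to that one if there are fewer. Let $n\le m$ be the length of the window, and fix the kicks in it. Fix also the cells $a_i$ outside the window; summing over them at the end costs a constant factor.

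Consider the density matrix of the selected particle at the start of the window. It is an average of momentum translates of another density matrix, with respect to a law $\nu$. If the window starts at $|q_0\kt$, we may take $\nu$ uniform. Otherwise we average over the preceding kick, which multiplies the matrix entries by $\exp[-B^2(1-\gamma_K(q-q'))]$. Then $\nu$ is compound Poisson, with rate $B^2$ and symmetric jumps $k/L$ of law $\mu_k$. Its moments show that it has negligible mass outside the ball of radius $\theta\sigma$. By (\ref{cov}), $|\hat\nu(k)|\le e^{-c\sigma^2|k|^2}$ for $|k|\le L/K$. Majorizing by a Fej\'er kernel, any ball of radius $h\ge K/L$ has mass at most $C(h/\sigma)^d$.

For a starting point $x$, let $\Xi(x)$ be the tested expression, $a_i-a_j$ or $a_k-f(a_i,a_j)$, with the cells in the window replaced by the positions along the orbit of $x$. A chain of lattice points stays within $C\rho6^m\ll\ell$ of this orbit, because $6<\lambda^2$ and $\rho\le K^{-2g}$. So, up to negligible errors, every violating product of operators in the window is supported on starting points in
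\[
\mathcal Z=\{x:\ {\rm dist}(\Xi(x),\mathbb Z^d)\le C\ell\}.
\]
These products $M$ satisfy $\sum M^*M\le C$. It therefore suffices to bound $\nu\{v:\,x+(0,v)\in\mathcal Z\}$ uniformly in $x$.

When the initial momentum is varied, the change of $\Xi$ is comparable to $|\Delta_n|$. This is clear from (\ref{rec}) for (A1), and whenever the selected particle carries one step of $I$. In the remaining case one particle carries a nonconsecutive triple, and $n\ge3$. Up to $O(\varepsilon|\Delta_n|)$ the change is $\Delta_k-4\Delta_j+\Delta_i$, where steps are numbered within the window and $\Delta=0$ before it. If $j=n$, its size is at least $3|\Delta_n|$. If $j\le n-2$, it is at least $(1-\frac49-\frac13)|\Delta_n|$. If $j=n-1$, the third index is at most $n-3$, and the size is at least $\frac23|\Delta_{n-2}|-C\varepsilon|\Delta_n|\ge(\frac2{75}-C\varepsilon)|\Delta_n|$.

By (\ref{pinch}), the momenta in $\mathcal Z$ at a given position thus form sets of diameter at most $C\ell\theta\lambda^{-n}$, at mutual distance at least $c\,\theta^{-1}\lambda^{-n}$. This diameter bound exceeds $K/L$, by (\ref{K}). For uniform $\nu$ the total mass is at most $C(\ell\theta^2)^d$. Otherwise $n=m$, at most $C\theta^{2d}$ of the sets meet a ball of radius $\theta\sigma$, and each has mass at most $C(\ell\theta)^d$. In both cases the total is at most $C(\ell\theta^3)^d\le CK^{-d/2}$. \done

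We can now return to the repeated kick.

\stm{Lemma 4} {\it Let $T$ be any fixed power of $L$. W.o.p., $|\br q|U_1^t|q_0\kt|\le CL^2T^3K^{-d/8}$ for all $q$, $q_0$ and $1\le t\le T$.}

\pf The entry has the modulus of $\psi_t(q)$, where $\psi_t=(DU_0)^t|q_0\kt$. Let $P_a$ project on the cell $a$. We first prove
\begin{equation}\label{coll}
\E\sum_a\|P_a\psi_t\|^4\le Ct^7K^{-d/2}.
\end{equation}
In this part of the proof, norms of two-particle vectors include the mean square over the noise.

Order the cells, and reveal the white noise defining $D$ one cell at a time. This gives a martingale decomposition $D(q)=\E D(q)+\sum_aD_a(q)$. The difference $D_a(q)$ vanishes unless $|q-a|\le\ell$. It depends only on cells $a'\le a$ within $2\ell$ of $a$, and it has mean zero over the noise in $a$.

For an admissible word $\mathbf a$, let $\Omega_{\mathbf a}$ be the set of positions $q$ such that $\mathbf aa$ is admissible for every cell $a$ within $\ell$ of $q$. Starting from $\Psi_\emptyset=|q_0\kt\otimes|q_0\kt$, define
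\[
\Psi_{\mathbf aa}=D_a\,1_{\Omega_{\mathbf a}}U_0\Psi_{\mathbf a},\qquad F_{\mathbf a}=(1-1_{\Omega_{\mathbf a}})U_0\Psi_{\mathbf a}.
\]
The operators act on the particle whose turn it is, and only admissible words occur. The components of $\Psi_{\mathbf a}$ and $F_{\mathbf a}$ are deterministic combinations of products $\prod_iD_{a_i}(q_i)$. These vectors have three properties.

First, by (A1) the factors of such a product depend on disjoint sets of cells. So $\|\Psi_{\mathbf a}\|$ and $\|F_{\mathbf a}\|$ do not change if the kick is refreshed at each step. In particular $\sum_{|\mathbf a|=n}\|\Psi_{\mathbf a}\|^2\le1$.

Second, words with different sets of cells give orthogonal vectors. Let $a$ be the largest cell in the symmetric difference, say in $\mathbf a$ but not in $\mathbf a'$. The products for $\mathbf a$ have mean zero over the noise in $a$. Those for $\mathbf a'$ could depend on this noise only through a cell $a'>a$ within $2\ell$ of $a$. By maximality $a'$ would also occur in $\mathbf a$, contradicting (A1).

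Third, at most $24$ admissible words have the same set of cells. By (A2) and (A3), the permutation relating two such words preserves consecutive triples. It therefore maps each particle's run of steps, if that run has length at least three, monotonically onto an interval of one particle's steps. This leaves at most $8$ permutations when $t\ge3$, and at most $4!$ otherwise.

Put $f_n^2=\sum_{|\mathbf a|=n-1}\|F_{\mathbf a}\|^2$. The last two properties give $\|\sum_{|\mathbf a|=n-1}F_{\mathbf a}\|\le5f_n$. Telescoping and unitarity now yield
\begin{equation}\label{tele}
\Big\|\psi_t\otimes\psi_t-\sum_{|\mathbf a|=2t}\Psi_{\mathbf a}\Big\|\le5\sum_{n\le2t}f_n+O(L^{-\infty}).
\end{equation}

By the first property we may estimate $f_n$ in the refreshed dynamics. There, taking the $a$th martingale difference in the $i$th copy of the noise is an orthogonal projection $E_a^{(i)}$. These projections commute with one another and with all steps other than the $i$th. For fixed $i$ they are mutually orthogonal. We regard them as a measurement of a record $a_i$; the remaining outcome, corresponding to $\E D$, has negligible probability.

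Let $\widetilde\psi_n$ be the refreshed state after $n$ steps, and $\Theta_n$ the sum of the refreshed $\Psi_{\mathbf a}$ with $|\mathbf a|=n$. Define
\[
\Pi_n=\sum_{|\mathbf a|=n-1}E^{(1)}_{a_1}\cdots E^{(n-1)}_{a_{n-1}}1_{\Omega_{\mathbf a}},\qquad g_n=\|(1-\Pi_n)U_0\widetilde\psi_{n-1}\|,
\]
the sum being over admissible words. Then $\Pi_n$ is a projection and $f_n=\|(1-\Pi_n)U_0\Theta_{n-1}\|$. Up to a negligible error, $\Theta_n=D^{(n)}\Pi_nU_0\Theta_{n-1}$. Induction gives $\|\Theta_n-\widetilde\psi_n\|\le\sum_{i\le n}g_i+O(L^{-\infty})$, and hence the same bound for $f_n$.

Now $g_n^2$ is a probability for the joint measurement of $a_1,\dots,a_{n-1}$ and the current position $q$. Apart from missing records, it is the probability that $a_1\cdots a_n$ is inadmissible for some $a_n$ within $\ell$ of $q$. Take a union bound over the conditions. For each condition the records outside $I$ sum to the identity. For the others we use $D_a=D_a\chi_a$ and then drop the projection. Lemma 3 gives $g_n^2\le Ct^3K^{-d/2}$.

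So (\ref{tele}) is at most $Ct^{7/2}K^{-d/4}$. By (A1), the projection $\sum_aP_a\otimes P_a$ annihilates every $\Psi_{\mathbf a}$ of length $2t$. This proves (\ref{coll}).

By (\ref{coll}), on a set of noises of probability at least $1/2$ we have $\|P_a\psi_t\|\le\beta:=CT^2K^{-d/8}$ for all $a$ and $1\le t\le T$. The kick depends on a finite-dimensional projection of the white noise. By Gaussian isoperimetry \cite{Ledoux}, with probability at least $1-e^{-L^2/2}$ this projection differs from a point of that set by a function $\xi$ with $\|\xi\|_2\le L$. Let $D'$ be the shifted kick. Its phase at $q$ differs from that of $D$ by at most $B$ times the norm of $\xi$ on the cells near $q$. Therefore $\|(D'-D)U_0\psi_{t-1}\|\le CBL\beta$. Finally,
\[
\psi_t'-\psi_t=\sum_{n=1}^t(D'U_0)^{t-n}(D'-D)U_0\psi_{n-1},
\]
so $\|P_a\psi'_t\|\le CTL^2\beta$. A union bound over $q_0$ completes the proof. \done

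Next we turn this into a statement about the local density of states. For a unitary $U$ and $|z|=e^{-\eta}<1$, put $G=(1-zU)^{-1}$ and $\Gamma=G-1$. Write $\|\Gamma\|_{\max}$ for the largest modulus of an entry in the position basis. For $\eta\le1/2$,
\begin{equation}\label{ward}
\Gamma^*\Gamma\le G^*G=GG^*=\frac{1+\Gamma+\Gamma^*}{1-|z|^2}\le\frac{1+\Gamma+\Gamma^*}{\eta}.
\end{equation}
Sum the geometric series for $U_1$, using Lemma 4 with $T=L^{4s}$. The tail is negligible by (\ref{tau}). We obtain, w.o.p.,
\begin{equation}\label{G1}
\|\Gamma\|_{\max}\le L^{17s}K^{-d/8}\qquad(\eta\ge\tau/20).
\end{equation}

The remaining $W_j$ are added by the method of characteristics, familiar from random matrix theory \cite{SW,AL}. If $U$ evolves by (\ref{ito}) and $z_u=z_0e^{u/2}$, then $\eta$ decreases at rate $1/2$, and It\^o's formula gives
\begin{equation}\label{flow}
d\Gamma=iG\,dX\,\Gamma-G\,\cS[\Gamma]\,\Gamma\,du .
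\end{equation}
A continuous martingale with quadratic variation at most $v$ stays below $L\sqrt v$ w.o.p. We apply this on a polynomially fine net of initial points $z_0$. The resulting bounds on $\Gamma$ extend to all points, since its derivative in $z$ is polynomially bounded.

Let $U_2$ be the product of all factors of $U$ except the $W_j$ with $K_j\ge L$.

\stm{Lemma 5} {\it W.o.p., the resolvent of $U_2$ satisfies $\|\Gamma\|_{\max}\le CL^{-10}$ for $\eta\ge\tau/20$.}

\pf The kicks with $K_j>L^{1/3}$ satisfy $|V_j|\le K_j^{1-g}$ w.o.p. Together they change the unitary by at most $L^{-12s}$ in norm, and the resolvent by at most $C\tau^{-2}L^{-12s}\le L^{-10}$. We may therefore omit them. In Case I the claim now follows from (\ref{K}) and (\ref{G1}), once $d\ge C_0r^3$.

In Case II we must still apply the factor of scale $K_*$, which is independent of $U_1$. By the maximum principle it suffices to treat characteristics ending at $\eta=\tau/20$. The second sum in (\ref{S}) has $Q\le CN^{2\delta}$ nonzero terms. Put $\Sigma=\cS[\Gamma]$. Initially, by (\ref{K}) and (\ref{G1}),
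\[
\|\Sigma\|\le Q\|\Gamma\|_{\max}\le CL^{17s-d/(200g)}.
\]
By Fourier inversion, the weights $\mu_k$ summed over a class modulo $L$ are at most $Q/N^2$. So $\Tr(M\,dX)$ has variance rate at most $(Q/N)\Tr M^*M$. Since $\|G\|\le C/\tau$, the martingale part of an entry of $\Gamma$ is at most $CL\tau^{-2}(Q/N)^{1/2}$ w.o.p. Summing the $Q$ coefficients in (\ref{S}), the martingale part of $\Sigma$ has norm at most $CL\tau^{-2}Q^{3/2}/N$. Both bounds are below $N^{-1/4}$.

As long as $\|\Sigma\|\le1/2$, the Cauchy--Schwarz inequality for $\cS$ and (\ref{ward}) give
\[
\|\cS[G\Sigma\Gamma]\|\le\|\Sigma\|\,\|\cS[GG^*]\|^{1/2}\|\cS[\Gamma^*\Gamma]\|^{1/2}\le2\|\Sigma\|/\eta .
\]
Gronwall's inequality costs a factor at most $C\tau^{-4}$. Hence $\|\Sigma\|\le CL^{33s-d/(200g)}$ throughout. The drift of an entry of $\Gamma$ is at most $C\tau^{-2}\|\Sigma\|$, and the claim follows for $d\ge C_0r^3$. \done

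From now on fix $U_2$ satisfying Lemma 5. The operator $U$ is obtained from it by an independent standard Brownian motion of duration $\tau$. Let $U_3$ be the value at time $\tau/2$, with orthonormal eigenvectors $v_j$. Put $\epsilon=10^{-3}$ and $\eta_0=N^{-1+\epsilon}$. Since $d$ is large, $L^{30}$ and $\tau^{-1}$ are at most $N^\epsilon$.

\stm{Lemma 6} {\it W.o.p., $\|\Gamma\|_{\max}\le CL^{-10}$ for $\eta\ge\eta_0$ at all times in $[\tau/2,\tau]$. Moreover,
\begin{equation}\label{deloc}
|v_j(q)|^2\le CN^{-1+\epsilon},\qquad|\br v_j|\psi_k\kt|^2\le CN^{-1+2\epsilon}.
\end{equation}}

\pf At time $u$ consider the disc $\eta\ge\eta_0+(\tau/2-u)_+/8$. Stop when $\|\Gamma\|_{\max}$ first reaches $1/\ln N$ somewhere on this disc. By the maximum principle we need only characteristics that end near its boundary, at some $(u_1,\eta_1)$. They lie in the disc at all earlier times.

Before stopping, (\ref{ward}) gives $(GG^*)_{qq}\le2/\eta$. The martingale part of $\Gamma_{qq'}$ has quadratic variation
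\[
N^{-1}\int(GG^*)_{qq}(\Gamma^*\Gamma)_{q'q'}\,du\le C/(N\eta_0),
\]
so it is at most $L^{-10}$ w.o.p. The drift is $-(\tr\Gamma)G\Gamma$, and $\|G\Gamma\|_{\max}\le2/\eta$. When $u_1-u\ge4\eta_1$, the circle with parameter $\eta/2$ also lies in the disc. Since $G\Gamma=z\partial_z\Gamma$, Cauchy's estimate then improves the bound to $C/(\eta\ln N)$. Thus $\int\|G\Gamma\|_{\max}du\le C$. Gronwall's inequality gives $\|\Gamma\|_{\max}\le CL^{-10}$, so the process is never stopped.

The operator $1+\Gamma+\Gamma^*$ is the Poisson kernel evaluated at the unitary. Centring the kernel at an eigenvalue gives the first bound in (\ref{deloc}).

For the second, condition on $U_3$ and follow $\br v_j|\Gamma|v_j\kt$ from time $\tau/2$ along a characteristic ending at $(\tau,\eta_0)$. Initially its modulus is at most $C/\tau$. Until it reaches twice this bound, (\ref{ward}) gives $\br v_j|GG^*|v_j\kt\le C'/(\tau\eta)$. Its martingale and drift parts are then $O(L^{-10}\tau^{-1}\ln N)$ w.o.p. So it stays $O(1/\tau)$, and $|\br v_j|\psi_k\kt|^2\le C\eta_0/\tau$. \done

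The last ingredient is the covariance required in (\ref{crit}). Define
\[
O_{qq'}=N\sum_jv_j(q)\overline{v_j(q')}\,|v_j\kt\br v_j| .
\]

\stm{Lemma 7} {\it W.o.p., $\br\psi_l|O_{qq'}|\psi_k\kt=\delta_{kl}\delta_{qq'}+O(L^{-10})$ for all $k,l,q,q'$.}

\pf We use random rotations within spectral windows, as in \cite{CG}, and pay for them by a change of measure. Condition on $U_3$ satisfying its bounds in Lemma 6, so that $\|O_{qq'}\|\le CN^\epsilon$. Divide the circle into equal arcs of length $\Delta\asymp N^{-0.6}$. Let $P_b$ be the corresponding spectral projections of $U_3$, and $n_b$ their ranks. Then
\[
\br q|P_b|q'\kt=\frac\Delta{2\pi}\big(\delta_{qq'}+O(L^{-10})\big).
\]
Indeed, Lemma 6 gives this when the indicator of the arc is smoothed by the Poisson kernel at scale $\eta_0$. It also shows that each position state gives mass $O(\eta_0)$ to each arc of length $\eta_0$. Removing the smoothing therefore costs $O(\eta_0\ln N)$. Taking the trace determines $n_b$, and we obtain
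\begin{equation}\label{mean}
\Tr(P_bO_{qq'})/n_b=N\br q|P_b|q'\kt/n_b=\delta_{qq'}+O(L^{-10}).
\end{equation}

Let $\mathcal B$ be the set of unitaries with simple spectrum whose eigenvectors satisfy
\begin{equation}\label{flat}
\|P_b\psi_k\|^2\le CN^{-1+2\epsilon}n_b\qquad\text{for all }b,k,
\end{equation}
but violate the lemma with a large constant. By (\ref{deloc}) it suffices to show that $\mathbb P(U\in\mathcal B)$ is negligible.

Write $U=WU_3$, where $W$ is Brownian motion at time $\tau/2$. Let $U_3'$ be obtained by moving each eigenvalue of $U_3$ to the centre of its arc. The law of $WU_3'$ is invariant under conjugation by $R=\bigoplus_bR_b$, with independent Haar unitaries $R_b$ on the ranges of the $P_b$. Condition (\ref{flat}) is invariant too.

By (\ref{mean}), the function $R\mapsto\br R\psi_l|O_{qq'}|R\psi_k\kt$ has mean $\delta_{kl}\delta_{qq'}+O(L^{-10})$. Under (\ref{flat}) it is $CN^{-1/2+2\epsilon}$-Lipschitz for the distance $(\sum_bn_b\|R_b-R_b'\|_{\rm HS}^2)^{1/2}$. Haar measure on $U(n)$ satisfies a logarithmic Sobolev inequality with constant $O(1/n)$ in the Hilbert--Schmidt metric \cite{MM}. Tensorization and the resulting Gaussian concentration \cite{Ledoux} give
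\[
\mathbb P(WU_3'\in\mathcal B)\le CN^4\exp(-cL^{-20}N^{1-4\epsilon})\le\exp(-N^{0.99}).
\]

Now $U_3=e^{iY}U_3'$ with $Y$ Hermitian and $\Tr Y^2\le N\Delta^2$. The process $W_ue^{2iuY/\tau}$ solves (\ref{ito}) with the drift $2W_uYW_u^*/\tau$ added to $X$. The process $X$ is a standard Brownian motion for the squared norm $N\Tr X^2$. Girsanov's theorem and the Cauchy--Schwarz inequality give
\[
\mathbb P(WU_3\in\mathcal B)\le\mathbb P(WU_3'\in\mathcal B)^{1/2}\exp(N^2\Delta^2/\tau).
\]
This is negligible because $N^2\Delta^2/\tau\le CN^{0.8+\epsilon}$. \done

\noindent{\it Proof of the Theorem.} Part (i) was shown above. Given $U_3$, the law of $U$ is invariant under conjugation by $R=\sum_j\omega_j|v_j\kt\br v_j|$, with independent uniform phases. The intensities of its eigenstates, multiplied by $N$, thus have the joint law of $|Z_{kq}|^2$, where
\[
Z_{kq}=\sum_j\sqrt N\,v_j(q)\br v_j|\psi_k\kt\,\omega_j .
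\]
Condition on everything except the phases. By (\ref{deloc}) the squared moduli of the coefficients are at most $CN^{-1+3\epsilon}$. The covariance of $Z_{kq}$ and $Z_{lq'}$ is $\br\psi_l|O_{qq'}|\psi_k\kt$. By Lemma 7, (\ref{crit}) holds w.o.p.\ with $\vartheta=L^{-10}$.

The bound (\ref{var}) is then summable in $L$. By the Chebyshev and Borel--Cantelli inequalities, almost surely on $\mathcal E$ all factorial moments of the histogram of the $\mathcal N_k$ converge to those of the Poisson law of mean $\Lambda$. This proves the last assertion of the theorem. Taking $\mathcal X_+=(x,\infty)$, $\mathcal X_-=[0,y]$ and the value $\mathcal N_k=0$ gives (\ref{main}) for rational $x,y$. Monotonicity extends it to all $x,y$.

For (iii), count the pairs $(k,q)$ with $|Z_{kq}|^2>2\ln N-\ln\mu$, or those with $|Z_{kq}|^2<\mu/N^2$, where $\mu=L^{\pm2}$. By Lemma 1 either count has mean $\mu(1+o(1))$ and variance $O(\mu+\vartheta'\mu^2)$. Outside probability $O(L^{-2})$, it vanishes for $\mu=L^{-2}$ and is positive for $\mu=L^2$. Borel--Cantelli applies again. \done

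In summary, the extreme value laws of random states hold for the eigenstates of individual $\hbar$-independent Anosov maps of the form (\ref{map}), with any prescribed finite smoothness and enough degrees of freedom. Hyperbolicity and one coarse random kick flatten the local density of states down to a polynomially small scale. The finest Fourier modes of the Hamiltonian then act as a random matrix. That last step needs their effect to exceed the level spacing $\hbar^d$, which is why smoothness is finite and $d$ is large. The argument does not cover infinitely smooth maps, one degree of freedom, or the standard map studied in \cite{LTBM}.

\end{document}
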